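\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tconv}{tconv}

\title{\textbf{Tropical Principal Component Analysis of Every Fixed Order:\\ Constant-Factor Fits with Polylogarithmically Many Components}}
\author{Claude}
\date{Autonomous unpublished manuscript}

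\begin{document}
\maketitle

\begin{abstract}
Tropical principal component analysis seeks the tropical polytope with $s$ vertices, or the Stiefel tropical linear space of rank $s$, closest to $n$ data points. For polytopes with $s\geq 8$ vertices, no finite approximation factor is possible in polynomial time unless $\mathrm{P}=\mathrm{NP}$. We show that both problems become tractable, for every fixed $s$, when the output may have polylogarithmically many components. For each fixed $\eta>0$, we compute in polynomial time a tropical polytope with $O(\log^{3s-2}n)$ vertices whose error is at most $2+\eta$ times that of the best polytope with $s$ vertices. We also compute a Stiefel tropical linear space of polylogarithmic rank whose error is at most $300$ times that of the best one of rank $s$. The bounds on size and error do not depend on the ambient dimension, and they hold for the sum of distances and all other symmetric norms at once. For polytopes, a factor $2-\eta$ with polylogarithmically many vertices would color $3$-colorable graphs with polylogarithmically many colors, even if the data are restricted to equidistant trees.
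\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a data set by a nearby affine subspace of low dimension. Much of its usefulness rests on the fact that the optimal subspace of any dimension can be computed efficiently. Motivated by samples of phylogenetic trees, Yoshida, Zhang and Zhang \cite{YZZ} introduced two tropical versions of the method. Given $n$ points in $\RR^e/\RR\one$ and an integer $s$, one minimizes the sum of tropical distances from the points either to a tropical polytope with $s$ vertices or to a Stiefel tropical linear space of rank $s$. They solved the case of a hyperplane and $e$ points, and gave a mixed integer program for polytopes. For data of realistic size they relied on heuristics, as have later papers on the polytope problem \cite{PYZ,Y}.

There is a serious obstacle to doing better. Shitov \cite{Shi} proved that for each fixed $s\geq 8$ it is NP-hard to decide whether given points lie in a tropical polytope with $s$ vertices. An algorithm with any finite approximation factor would decide this. To obtain a guarantee for every $s$, we must therefore let the output have more than $s$ vertices. With $\min(n,e)$ vertices the fit is exact, so the question is how few are enough.

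In this paper we show that, for each fixed $s$, a polylogarithmic number is enough in both versions of tropical PCA. The data are arbitrary rational points, the dimension $e$ is part of the input, and the algorithms are deterministic. To our knowledge, no polynomial-time algorithm with such a guarantee for every fixed $s$ was known, even for data that admit an exact fit.

In Section \ref{sec:basics} we fix notation and restate fitting as the problem of partitioning the entries of the data matrix into few \emph{coherent} sets, each of which is explained by one vertex. Section \ref{sec:decomp} contains the main construction. It either finds such a partition or exhibits one of three explicit obstructions.

We treat polytopes in Section \ref{sec:poly}. Theorem \ref{thm:poly} gives a polytope with $O_{s,\eta}(\log^{3s-2}n)$ vertices whose error is within a factor $2+\eta$ of the optimum for $s$ vertices. The degree of the running time does not depend on $s$, and the obstructions found along the way certify a lower bound on the optimum. As consequences, we factor matrices of bounded Barvinok rank exactly, and embed subsets of $\ell_\infty^k$ with $k$ fixed from their distances alone, both in polylogarithmic dimension.

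Next, in Section \ref{sec:stiefel}, we turn to linear spaces. For fixed $s$, Theorem \ref{thm:stiefel} gives a Stiefel tropical linear space of rank $O_s(\log^{18s^2}n)$ whose error is within a factor $300$ of the optimum for rank $s$.

Section \ref{sec:trees} concerns equidistant trees. There we show that improving the factor $2$ for polytopes would require a major advance in graph coloring. Related work and open questions are collected in Section \ref{sec:discussion}.

\section{Tropical basics}\label{sec:basics}

We use the max-plus semiring and refer to \cite{MS} for background. The tropical distance on $\RR^e/\RR\one$ is
\[
\dtr(x,y)=\max_j(x_j-y_j)-\min_j(x_j-y_j).
\]
The data points $x_1,\dots,x_n$ are the rows of an $n\times e$ matrix $X=(X_{ij})$. We write $\ell=\log_2(2n)$ throughout. The \emph{error vector} of a nonempty closed set $T$ is
\[
\err(T)=\bigl(\dtr(x_1,T),\dots,\dtr(x_n,T)\bigr).
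\]
The objective in \cite{YZZ} is $\|\err(T)\|_1$. A norm on $\RR^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. By convexity, it does not increase when some of the coordinates are replaced by their average.

\subsection{Tropical polytopes and Stiefel tropical linear spaces}

A tropical polytope with $s$ vertices, not necessarily distinct, is a set
\[
P=\tconv(v_1,\dots,v_s)=\Bigl\{\max_k\,(\lambda_k\one+v_k):\lambda\in\RR^s\Bigr\},
\]
where the maximum is taken coordinatewise. A point of $P$ closest to $x$ is obtained by taking $\lambda_k=\min_j(x_j-v_{kj})$; see \cite[\S5.2]{MS}. This point $\pi_P(x)$ satisfies
\begin{equation}\label{eq:proj}
0\leq x-\pi_P(x)\leq \dtr(x,P)\one .
\end{equation}
The \emph{Barvinok rank} of $X$ is the least number of vertices of a tropical polytope containing its rows \cite{DSS}.

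\begin{example}\label{ex:data}
The heuristics of \cite{YZZ} choose vertices among the data points. This gives no finite approximation factor, even with $n-1$ vertices. The points $x_i=(0,i,-i)$, $i\in[n]$, lie in a large tropical triangle. But $\lambda\one+x_k\leq x_i$ forces $\lambda\leq-|i-k|$, so the first coordinate shows that no $x_i$ is in the tropical convex hull of the others.
\end{example}

Let $V=(v_{kj})$ be an $s\times e$ matrix over $\RR\cup\{-\infty\}$. For an $s$-subset $B\subseteq[e]$, let $p(B)$ be the tropical determinant of the columns in $B$, and assume that some $p(B)$ is finite. The \emph{Stiefel tropical linear space} $L(V)$ of \cite{FR} consists of the points $y$ such that $\max_{j\in C}(p(C\setminus j)+y_j)$ is attained at least twice for each $(s+1)$-subset $C$. We only consider spaces that meet $\RR^e/\RR\one$. Such a space is closed and tropically convex. It has \emph{rank} $s$ and dimension $s-1$.

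Each point of $L(V)$ is a tropical combination of the rows of $V$ with a few coordinates lowered; compare \cite[Theorem 6.3]{FR}. We use this in the following form.

\begin{lemma}\label{lem:model}
Let $T$ be a tropical polytope with $s$ vertices and put $\kappa=0$, or let $T$ be a Stiefel tropical linear space of rank $s$ and put $\kappa=s$. Let $\eps_i=\dtr(x_i,T)$. There are real numbers $\lambda_{ik},v_{kj}$ and sets $B_i\subseteq[e]$ with $|B_i|\leq\kappa$ such that $Y_{ij}=\max_{k\in[s]}(\lambda_{ik}+v_{kj})$ satisfies
\begin{equation}\label{eq:model}
X_{ij}\leq Y_{ij}+\eps_i\quad\text{for all }j,\qquad X_{ij}\geq Y_{ij}\quad\text{for }j\notin B_i .
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$ and choose $y\in T$ with $0\leq x_i-y\leq\eps_i\one$. For a polytope, take $y$ as the $i$th row of $Y$.

For $T=L(V)$, maximize $\sum_k(v_{k,\phi(k)}-y_{\phi(k)})$ over injections $\phi:[s]\to[e]$, and let $B_i$ be the image of an optimal one. For $j\notin B_i$, the defining maximum for $C=B_i\cup j$ is attained at $j$, and hence at a second index. Thus every column is used by some optimal injection. Linear programming duality gives $\lambda_{ik}\in\RR$ and $\gamma_j\geq0$ with $\lambda_{ik}+v_{kj}-y_j\leq\gamma_j$, where equality holds along every optimal injection and $\gamma_j=0$ for $j\notin B_i$. Hence $Y_{ij}=y_j+\gamma_j$, which gives \eqref{eq:model}. Finally, replace the infinite entries of $V$ by sufficiently negative numbers.
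\end{proof}

We call $(i,j)$ a \emph{position}, and we call it a \emph{dent} if $j\in B_i$. Its \emph{label} is the first index $k$ attaining the maximum in $Y_{ij}$. In the other direction, dents can be accommodated by repeating vertices.

\begin{lemma}\label{lem:lower}
For a tropical polytope $P$ with $k$ vertices, one can write down a Stiefel tropical linear space of rank at most $(s+1)k$ that contains every point obtained from a point of $P$ by lowering at most $s$ coordinates.
\end{lemma}
\begin{proof}
If $(s+1)k\geq e$, take the whole torus. Otherwise let $V$ list each vertex $s+1$ times. First let $y$ be a vertex $v$ with at most $s$ coordinates lowered. The defining maximum for a set $C$ is the value of an optimal assignment of $y$ and the rows of $V$ to the columns in $C$. Some copy of $v$ receives a column that was not lowered. Exchanging its column with that of $y$ does not decrease the value, so the maximum is attained twice and $y\in L(V)$.

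In general, if $y$ is obtained from $\max_t(\lambda_t\one+v_t)$, then $y=\max_t\min(\lambda_t\one+v_t,y)$. Each term is in $L(V)$ by the first case, and $L(V)$ is tropically convex.
\end{proof}

\subsection{Coherent sets of positions}

Fix a tolerance $\tau\geq0$.

\begin{definition}
A set $E$ of positions is \emph{coherent} if there are $u\in\RR^n$ and $v\in\RR^e$ with
\begin{equation}\label{eq:coh}
u_i+v_j\leq X_{ij}\quad\text{for all }(i,j),\qquad u_i+v_j\geq X_{ij}-\tau\quad\text{for }(i,j)\in E .
\end{equation}
\end{definition}

If all positions are partitioned into $k$ coherent sets, the corresponding $k$ vectors $v$ span a polytope within distance $\tau$ of every data point.

A \emph{cycle} is a cyclic sequence $(i_1,j_1),\dots,(i_t,j_t)$ of positions in distinct rows. Its \emph{weight} is $\sum_a(X_{i_{a+1}j_a}-X_{i_aj_a}+\tau)$.

\begin{lemma}\label{lem:coh}
The following are equivalent.
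\begin{enumerate}[(i)]
\item $E$ is coherent.
\item There are numbers $u_i$, indexed by the rows meeting $E$, with $u_{i'}-u_i\leq X_{i'j}-X_{ij}+\tau$ for all $(i,j)\in E$ and all rows $i'$ meeting $E$.
\item Every cycle in $E$ has nonnegative weight.
\end{enumerate}
In particular, coherence depends only on the rows and columns meeting $E$. Moreover, if $X$ is integral and $\tau<1/n$, then any solvable subsystem of \eqref{eq:coh} remains solvable when $\tau$ is replaced by $0$.
\end{lemma}
\begin{proof}
Clearly (i) implies (ii). Given (ii), put $v_j=\min_{i'}(X_{i'j}-u_{i'})$ over the rows meeting $E$, and put $u_i=\min_j(X_{ij}-v_j)$ for all other rows. This gives (i). The equivalence of (ii) and (iii) is the usual criterion for a system of difference constraints.

A subsystem of \eqref{eq:coh} is a system of difference constraints in the $u_i$ and $-v_j$. A simple cycle of its constraint graph uses at most $n$ constraints containing $\tau$. Its length at $\tau=0$ is thus an integer greater than $-1$.
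\end{proof}

All these systems can be solved, or refuted by a negative cycle, in polynomial time.

\begin{definition}
Disjoint sets of positions $E_1,E_2,\dots$ are \emph{independent} if $\bigcup_aF_a$ is coherent whenever each $F_a\subseteq E_a$ is coherent.
\end{definition}

Independence passes to subsets. If independent sets are each partitioned into $k$ coherent sets, then so is their union: unite the first parts, then the second parts, and so on. Thus splitting a set into an independent family costs nothing, while an arbitrary split into $c$ pieces costs a factor $c$.

\section{Decomposing the data matrix}\label{sec:decomp}

The \emph{conflict} between two positions is
\[
c\bigl((i,j),(i',j')\bigr)=X_{ij}+X_{i'j'}-X_{ij'}-X_{i'j}.
\]
Up to sign, this is the tropical volume \cite{DGJ} of the $2\times2$ submatrix that they span. It vanishes if they share a row or a column. For a nonempty set $J$ of columns, put
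\[
h_J(i,i')=\max_{j\in J}(X_{ij}-X_{i'j}),\qquad d_J(i,i')=h_J(i,i')+h_J(i',i).
\]
Both satisfy the triangle inequality, and $d_J$ is the tropical distance between the rows restricted to $J$.

\begin{definition}\label{def:obs}
Fix $\tau>0$ and integers $q\geq1$ and $N\geq2$. An \emph{obstruction} is a set $W$ of rows of one of the following kinds.
\begin{enumerate}[(a)]
\item A \emph{packing} has $N$ rows. It comes with a column set $J$, numbers $\alpha_i,\beta_j$ satisfying $\alpha_i+\beta_j\geq X_{ij}$ on $W\times J$, and numbers $\rho\geq\tau$ and $0<R\leq52q^2\rho$. The vectors
\[
w_i=\bigl(\min\{\alpha_i+\beta_j-X_{ij},\,R\}\bigr)_{j\in J},\qquad i\in W,
\]
are required to have pairwise tropical distances greater than $\rho$.
\item A \emph{clique} consists of the rows of $q+1$ positions whose pairwise conflicts are at least $q\tau$.
\item A \emph{short loop} consists of distinct rows $p_1,\dots,p_t$ in cyclic order, with $t\geq2$, such that for some $J$ and some $r\geq q\tau$,
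\[
d_J(p_a,p_b)>2qr\quad(a\neq b),\qquad \sum_a h_J(p_{a+1},p_a)<tr .
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:decomp}
Given a rational matrix $X$, a rational $\tau>0$, and integers $q\geq1$ and $N\geq2$, one can find in polynomial time either an obstruction or a partition of all positions into at most $N(11N^4\ell^3)^{q-1}$ coherent sets.
\end{theorem}

The idea is that two positions in strong conflict cannot be explained by the same vertex. So if one position conflicts with an entire submatrix, that submatrix needs one vertex fewer. We cover the matrix by many such submatrices, and arrange them into polylogarithmically many independent families.

Each construction below may encounter an obstruction, in which case the whole algorithm stops and returns it. The lemmas describe what is computed otherwise. We put $r_0=q\tau$.

\subsection{Reducing the rank near one row}

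Fix a \emph{block} $I\times J$, and write $h=h_J$ and $d=d_J$. Until Section \ref{sec:recursion}, all rows, columns and positions belong to this block. The \emph{size} $\sigma(\omega)\geq0$ of a position $\omega$ is its largest conflict with a position of the block. Directly from the definitions,
\begin{equation}\label{eq:size}
X_{i'j}-X_{ij}\geq h(i',i)-\sigma(i,j).
\end{equation}
For a row $p$, define the \emph{slack}
\[
\delta_p(i,j)=h(i,p)+X_{pj}-X_{ij}.
\]
Row $p$ of $\delta_p$ is zero, and every row of $\delta_p$ contains a zero. Furthermore,
\begin{gather}
0\leq\delta_p(i,j)\leq d(i,p),\qquad \delta_p(i',j)-\delta_p(i,j)\leq\sigma(i,j),\label{eq:slack}\\
c\bigl((i,j),(i',j')\bigr)=\delta_p(i,j')+\delta_p(i',j)-\delta_p(i,j)-\delta_p(i',j').\label{eq:conf}
\end{gather}
The last inequality in \eqref{eq:slack} follows from \eqref{eq:size} and $h(i',p)-h(i,p)\leq h(i',i)$.

\begin{lemma}\label{lem:classes}
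Let $p\in I$, $\rho\geq\tau$ and $0<R\leq6\rho$. One can partition $I$ into fewer than $N$ classes, each with a representative, such that a row $i$ with representative $a$ satisfies
\[
\bigl|\min\{\delta_p(i,j),R\}-\min\{\delta_p(a,j),R\}\bigr|\leq\rho\qquad\text{for all }j\in J.
\]
\end{lemma}
\begin{proof}
Choose a maximal set of rows of the truncated matrix $\min\{\delta_p,R\}$ at pairwise tropical distances greater than $\rho$. Any $N$ of them would form a packing. Every row is within tropical distance $\rho$ of a chosen one. Both rows are nonnegative and contain a zero, so their difference has minimum at most $0$ and maximum at least $0$. Its entries are therefore at most $\rho$ in absolute value.
\end{proof}

A \emph{witness} for a sub-block of $I\times J$ is a position of $I\times J$ whose conflict with every position of the sub-block is at least $r_0$.

\begin{lemma}\label{lem:drop}
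Let $p\in I$ and $r\geq r_0$. The set $E=\{\omega:\delta_p(\omega)\leq r,\ \sigma(\omega)\geq12r\}$ can be covered by at most $N^2$ sub-blocks, each with a witness.
\end{lemma}
\begin{proof}
Write $\delta=\delta_p$, and apply Lemma \ref{lem:classes} with $\rho=r$ and $R=6r$. Let $A$ be a class with representative $a$, and put $J_a=\{j:\delta(a,j)\leq2r\}$. The positions of $E$ with row in $A$ lie in $A\times J_a$, and $\delta\leq3r$ on this sub-block.

Suppose that $\delta(a,j')\geq5r$ for some $j'$. Then $\delta(i,j')\geq4r$ for all $i\in A$. By \eqref{eq:conf}, the position $(p,j')$ is a witness for $A\times J_a$.

Otherwise $\delta<6r$ on $A\times J$. Let $(i,j)\in E$ with $i\in A$. Since its size is at least $12r$, equation \eqref{eq:conf} gives a row $i'$ with $\delta(i',j)\geq6r$. The representative $b$ of $i'$ has $\delta(b,j)\geq5r$. So these positions are covered by the sub-blocks
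\[
A\times\{j\in J_a:\delta(b,j)\geq5r\},
\]
one for each representative $b$. If $\delta(b,j'')=0$, then $(b,j'')$ has conflict at least $5r-3r$ with every position of this sub-block.
\end{proof}

\subsection{Independent families}

We first separate positions at a single scale.

\begin{lemma}\label{lem:scale}
Let $r\geq r_0$ and $r/q\leq\rho\leq r$. One can assign to each row $i$ a center $p(i)\in I$ with $d(i,p(i))\leq\rho$, and color the centers with $N$ colors, so that the sets
\[
E_p=\{(i,j):p(i)=p,\ \sigma(i,j)\leq24r\}
\]
belonging to the centers of any one color are independent.
\end{lemma}
\begin{proof}
Take as centers a maximal set of rows at pairwise distances greater than $\rho$, and let $p(i)$ be a center nearest to $i$. If $N$ centers lie within distance $R=52qr$ of one center $p$, then their rows in $\delta_p$ are bounded by $R$ and form a packing. Otherwise, greedy coloring with $N$ colors ensures that centers of equal color are more than $52qr$ apart.

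On the centers of one color, solve the system
\[
f(p')-f(p)\leq h(p',p)-26r\qquad(p\neq p').
\]
If it has no solution, a negative cycle is a short loop with parameter $26r$.

Now let $F_p\subseteq E_p$ be coherent, with vectors $u^p,v^p$ as in \eqref{eq:coh}. On the block $I\times J$ we may raise $u^p_i$ to $\min_{j\in J}(X_{ij}-v^p_j)$. Then $u^p_i-u^p_{i'}\leq h(i,i')$ for all $i,i'\in I$. Shifting $u^p$ and $v^p$ in opposite directions, we may also assume that $u^p_p=f(p)$. Put $u_i=u^{p(i)}_i$.

We check Lemma \ref{lem:coh}(ii) for $(i,j)\in F_p$ and a row $i'$ with center $p'$. If $p'=p$, it follows from the inequalities for $u^p,v^p$. If $p'\neq p$, then
\begin{align*}
u_{i'}-u_i&\leq h(i',p')+h(p',p)+h(p,i)-26r\\
&\leq h(i',i)+d(i',p')+d(i,p)-26r\\
&\leq h(i',i)-\sigma(i,j)\ \leq\ X_{i'j}-X_{ij}.
\end{align*}
Here we used $h(p',p)\leq h(p',i')+h(i',i)+h(i,p)$ and then \eqref{eq:size}.
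\end{proof}

The sizes in a block may occupy far more than $\ell$ dyadic scales. The next two lemmas reduce the number of scales that have to be treated separately.

\begin{lemma}\label{lem:leaders}
A set $E$ of positions of positive size can be partitioned into sets $E^p$, indexed by rows $p$, that form at most $\ell$ independent families and satisfy $d(i,p)\leq n^2\sigma(i,j)$ for $(i,j)\in E^p$.
\end{lemma}
\begin{proof}
For $t\geq0$, join two rows if their distance is at most $t$. Call the connected components of these graphs \emph{clusters}. They form a rooted tree under inclusion. Choose any row of a minimal cluster as its \emph{leader}. Every other cluster inherits the leader of a child of largest cardinality.

For a leader $p$, let $C_p$ be the largest cluster that it leads, and call $\lfloor\log_2|C_p|\rfloor$ its \emph{level}. If $C_p\subsetneq C_{p'}$, then the parent of $C_p$ has at least $2|C_p|$ rows and is contained in $C_{p'}$. Hence distinct leaders of equal level have disjoint sets $C_p$. There are at most $\ell$ levels.

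Put $\omega=(i,j)\in E$ into $E^p$ if $p$ leads the component of $i$ for $t=n\sigma(\omega)$. Then $d(i,p)\leq n^2\sigma(\omega)$, and this component lies in $C_p$.

Consider a cycle in the union of the sets $E^p$ of one level that meets at least two of them. Let $\omega=(i,j)\in E^p$ be a position of largest size on it. Some row $i'$ of the cycle is outside $C_p$, so $d(i,i')>n\sigma(\omega)$. By \eqref{eq:size} and the triangle inequality, the weight of the cycle is at least
\[
\sum_a h(i_{a+1},i_a)-n\sigma(\omega)\geq d(i,i')-n\sigma(\omega)>0 .
\]
Independence now follows from Lemma \ref{lem:coh}(iii).
\end{proof}

\begin{lemma}\label{lem:radial}
Let $p\in I$, and let $E$ be a set of positions $(i,j)$ with $\sigma(i,j)\geq\tau$ and $d(i,p)\leq n^2\sigma(i,j)$. One can partition $E$ into sets that form at most $N\ell$ independent families, and find for each of these sets $G$ a number $z$ with
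\[
\delta_p(\omega)\leq z\leq6n^2\sigma(\omega)\qquad\text{for all }\omega\in G.
\]
\end{lemma}
\begin{proof}
Write $\delta=\delta_p$. Store the distinct values $d(i,p)$ in a balanced binary search tree, which has at most $\ell$ depths. For $\omega=(i,j)\in E$, the interval $[\delta(\omega),6n^2\sigma(\omega)]$ contains $d(i,p)$. Put $\omega$ into $G_z$, where $z$ is the stored value of smallest depth in this interval. For nonempty $G_z$, let $\mu_z$ be the minimum of $\delta$ on $G_z$.

Fix a depth. Two values $z'<z$ of this depth are separated by a value of smaller depth, which lies in no interval assigned to either of them. Therefore, if $G_z$ is nonempty,
\begin{equation}\label{eq:gap}
6n^2\sigma(\omega')<\mu_z\qquad\text{for all }\omega'\in G_{z'}.
\end{equation}
Leave the nonempty set $G_z$ with smallest $z$ as a single part. For each of the others, \eqref{eq:gap} gives $\mu_z/3\geq\tau$. Split it according to the row classes of Lemma \ref{lem:classes} with $R=\mu_z$ and $\rho=\mu_z/3$. Then
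\begin{equation}\label{eq:cross}
\delta(i',j)\geq\mu_z/3\qquad\text{whenever $(i,j)$ and $(i',j')$ lie in one part of }G_z .
\end{equation}
We claim that any selection of at most one part from each $G_z$ of this depth is independent. Since $N$ selections exhaust the parts, this proves the lemma.

Take a cycle $\omega_a=(i_a,j_a)$ that meets at least two selected parts. Let $z$ be the largest value that occurs on it. It suffices to show that deleting the positions outside $G_z$ does not increase the weight. Let $\sigma'$ be their largest size. The terms $h(i,p)$ cancel around a cycle, so the weight is
\[
\sum_a\bigl(\delta(i_a,j_a)-\delta(i_{a+1},j_a)+\tau\bigr).
\]
Consider a maximal run of deleted positions between $\omega_a,\omega_b\in G_z$, where possibly $\omega_a=\omega_b$. By \eqref{eq:slack}, we have $\delta(i_{a+1},j_a)\leq d(i_{a+1},p)\leq n^2\sigma'$, and the term of each deleted position is at least $-\sigma'$. Hence the terms of $\omega_a$ and of the run add up to at least
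\[
\delta(\omega_a)+\tau-2n^2\sigma'\ \geq\ \delta(\omega_a)+\tau-\mu_z/3\ \geq\ \delta(\omega_a)-\delta(i_b,j_a)+\tau,
\]
by \eqref{eq:gap} and \eqref{eq:cross}. The right side is the term that replaces them in the shortened cycle.
\end{proof}

\subsection{The recursion}\label{sec:recursion}

\begin{proof}[Proof of Theorem \ref{thm:decomp}]
A subproblem of depth $t$ consists of a block, a nonempty set $E$ of positions in it, and a list of $t$ positions of $X$. The listed positions have conflict at least $r_0$ with each other and with all positions of the block. We begin with the whole matrix and the empty list. Distances, slacks and sizes are recomputed in each block.

First treat the positions of $E$ of size less than $12r_0$. Apply Lemma \ref{lem:scale} with $r=r_0$ and $\rho=\tau$. Each $E_p$ is coherent: the choice $u_i=-h(p,i)$ and $v_j=X_{pj}$ gives $0\leq X_{ij}-u_i-v_j\leq d(i,p)$ on the block. So these positions are partitioned into at most $N$ coherent sets.

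If $t=q-1$ and a position remains, then it has conflict at least $r_0$ with another position of the block. Together with the list, these two give a clique. Thus, unless we stop, a subproblem of depth $q-1$ uses at most $N$ coherent sets.

If $t<q-1$, apply Lemma \ref{lem:leaders} to the remaining positions, and then Lemma \ref{lem:radial} to each resulting set. At the cost of a factor $N\ell^2$, we are reduced to a set $G$ on which
\[
\delta_p\leq z\leq6n^2\sigma,\qquad \sigma\geq12r_0 .
\]
Lemma \ref{lem:drop}, with $r=\max(z,r_0)$, covers the positions of $G$ of size at least $12\max(z,r_0)$ by $N^2$ sub-blocks with witnesses.

The other positions of $G$ have $z/(6n^2)\leq\sigma<12z$. Group them by the number $r\in\{r_0,2r_0,4r_0,\dots\}$ for which $12r\leq\sigma<24r$. There are at most $\log_2(72n^2)+2\leq9\ell$ groups. For each group, apply Lemma \ref{lem:scale} with $\rho=r$. At the cost of a factor $N$, we are reduced to positions with a common center $p'$. These satisfy $\delta_{p'}\leq r$ and $\sigma\geq12r$, so Lemma \ref{lem:drop} again covers them by $N^2$ sub-blocks with witnesses.

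In both cases, assign each position to one sub-block covering it, append the witness of that sub-block to the list, and recurse. The witness lies in the current block, so the longer list has the required property. If each new subproblem uses at most $k\geq N$ coherent sets, then the current one uses at most
\[
N+N\ell^2(N^2+9\ell N^3)k\leq11N^4\ell^3k .
\]
This gives the stated bound.

The sets $E$ of any one depth are disjoint, so there are at most $ne$ subproblems of that depth. The depth is at most $n$, since listed positions lie in distinct rows. Each subproblem needs only greedy choices, connected components and shortest paths, on numbers of polynomial length. Hence the running time is polynomial, with degree independent of $q$ and $N$.
\end{proof}

\section{Approximating the best-fit tropical polytope}\label{sec:poly}

We now state the first main result.

\begin{theorem}\label{thm:poly}
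Given $n$ rational points in $\RR^e/\RR\one$, an integer $s\geq1$ and a rational $0<\eta\leq1$, one can compute a tropical polytope $P$ with at most
\[
(2s/\eta)^{O(s^2)}\,(\log_2 2n)^{3s-2}
\]
vertices such that
\[
\|\err(P)\|\leq(2+\eta)\,\|\err(Q)\|
\]
for every tropical polytope $Q$ with $s$ vertices and every symmetric norm. The running time is polynomial in the input length, $s$ and $1/\eta$.
\end{theorem}

To prove it, we show that the rows of an obstruction are far, on average, from every polytope with $s$ vertices. The first lemma allows dents, so that we can use it again in Section \ref{sec:stiefel}.

\begin{lemma}\label{lem:ineq}
Suppose that \eqref{eq:model} holds, with $|B_i|\leq\kappa$ for all $i$.
\begin{enumerate}[(a)]
\item If $(i,j)$ and $(i',j')$ have the same label, then $Y_{ij}+Y_{i'j'}\leq Y_{ij'}+Y_{i'j}$. If in addition $(i,j')$ and $(i',j)$ are not dents, then $c((i,j),(i',j'))\leq\eps_i+\eps_{i'}$.
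\item For any nonempty $J$ and any cyclic sequence of rows $p_1,\dots,p_t$,
\[
\sum_a h_J(p_{a+1},p_a)\geq\frac1{s(\kappa+1)}\sum_a\bigl(d_J(p_{a+1},p_a)-\eps_{p_a}\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), with common label $k$, regroup $Y_{ij}+Y_{i'j'}$ as $(\lambda_{ik}+v_{kj'})+(\lambda_{i'k}+v_{kj})$. The bound on the conflict then follows from \eqref{eq:model}.

For (b), let $m=\min(\kappa+1,|J|)$. Let $g_k(x)$ be the sum of the $m$ smallest numbers $x_j-v_{kj}$ with $j\in J$, and put $g=\frac1{sm}\sum_kg_k$. Each $g_k$ is monotone, and $g(x+\lambda\one)=g(x)+\lambda$.

Fix rows $i,i'$, and write $d=d_J(i,i')$, $y=x_i-h_J(i,i')\one$ and $y'=x_{i'}$. Then $y\leq y'$ on $J$, and $y_j=y'_j-d$ for some $j\in J$. Let $k$ be the label of $(i',j)$, and choose $m$ columns attaining $g_k(y')$. If $j$ is among them, then $g_k(y)\leq g_k(y')-d$. If not, then $m=\kappa+1$, so a chosen column $j'$ is outside $B_{i'}$. We have
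\[
y'_j-v_{kj}\leq\lambda_{i'k}+\eps_{i'}\leq y'_{j'}-v_{kj'}+\eps_{i'},
\]
and exchanging $j'$ for $j$ gives $g_k(y)\leq g_k(y')-d+\eps_{i'}$. In either case, monotonicity yields
\[
h_J(i,i')-g(x_i)+g(x_{i'})=g(y')-g(y)\geq\frac{\max(0,d-\eps_{i'})}{sm}\geq\frac{d-\eps_{i'}}{s(\kappa+1)} .
\]
Now sum around the cycle.
\end{proof}

For the rest of this section we take
\[
\theta=1/\lceil13/\eta\rceil,\qquad q=s,\qquad N=\theta^{-1}(52s^2/\theta)^s .
\]

\begin{lemma}\label{lem:cert}
Let $W$ be an obstruction at tolerance $\tau$, and let $Q$ be a tropical polytope with $s$ vertices. The average of $\dtr(x_i,Q)$ over $i\in W$ is at least $(1-3\theta)\tau/2$.
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:model} with $\kappa=0$. In a clique, two of the $s+1$ positions have the same label. Lemma \ref{lem:ineq}(a) gives $\sum_W\eps_i\geq s\tau\geq|W|\tau/2$. For a short loop, Lemma \ref{lem:ineq}(b) gives $tr>2tr-\frac1s\sum_W\eps_i$, so the average exceeds $sr\geq\tau$.

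For a packing, put $\xi_{ik}=\alpha_i-\lambda_{ik}$ and $\zeta_{kj}=\beta_j-v_{kj}$. Then $\xi_{ik}+\zeta_{kj}\geq0$ for $i\in W$ and $j\in J$. For each $k$, shift these two families in opposite directions so that $\min_{i\in W}\xi_{ik}=0$. Now both are nonnegative, and hence
\begin{equation}\label{eq:trunc}
w^0_i(j):=\min\{\alpha_i+\beta_j-Y_{ij},R\}=\min\Bigl\{\min_k\bigl(\min\{\xi_{ik},R\}+\zeta_{kj}\bigr),\,R\Bigr\}.
\end{equation}
Also $0\leq w^0_i-w_i\leq\eps_i\one$. Divide $[0,R]^s$ into $\theta N$ cubes of side at most $\theta\rho$, and assign row $i$ to a cube containing $(\min\{\xi_{ik},R\})_k$. Two rows in the same cube satisfy
\[
\rho<\dtr(w_i,w_{i'})\leq\eps_i+2\theta\rho+\eps_{i'} .
\]
So each cube has at most one row with $\eps_i\leq(1-2\theta)\tau/2$. The average is therefore at least $(1-\theta)(1-2\theta)\tau/2$.
\end{proof}

The algorithm lowers the tolerance slowly and sets obstructions aside. A row that is set aside has already been fitted at the previous tolerance.

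\begin{algorithm}\label{alg:poly}
Scale $X$ to be integral. Let $\tau_0$ be the larger of $1$ and the diameter of the data, and put $\tau_t=\tau_0(1+\theta)^{-t}$ and $P_0=\{x_1\}$. For $t=1,2,\dots$ perform the following stage.
\begin{enumerate}
\item Apply Theorem \ref{thm:decomp} at tolerance $\tau_t$ to the rows not yet deleted. While it returns an obstruction, delete those rows and apply it again. The final partition gives a polytope $P_t$ within distance $\tau_t$ of the remaining rows, if any remain.
\item If no row has ever been deleted and $\tau_t<1/n$, use the last part of Lemma \ref{lem:coh} to make the fit exact, and return the resulting polytope.
\item If the first deletion occurred at stage $t_1$ and $\tau_t\leq\theta\tau_{t_1}/n$, return the tropical convex hull $P$ of $P_{t_1-1},\dots,P_t$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
The number of stages is polynomial, and each calls Theorem \ref{thm:decomp} at most $n+1$ times. Only $O(\theta^{-1}\log(n/\theta))$ stages contribute to the output, each with at most $N(11N^4\ell^3)^{s-1}$ vertices. This proves the bounds on time and size. If the algorithm stops in step 2, the error is zero.

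Otherwise define $\gamma\in\RR^n$ by $\gamma_i=\tau_t$ if row $i$ is deleted at stage $t$, and $\gamma_i=0$ if it is never deleted. The deleted obstructions are disjoint. Averaging $\err(Q)$ over each of them, Lemma \ref{lem:cert} gives
\begin{equation}\label{eq:lower}
\|\err(Q)\|\geq\tfrac12(1-3\theta)\|\gamma\| .
\end{equation}
A row deleted at stage $t$ is within distance $(1+\theta)\tau_t$ of $P_{t-1}$. A row that is never deleted is within distance $\theta\tau_{t_1}/n$ of $P$. Since $\gamma$ has an entry $\tau_{t_1}$, we have $\|(\tau_{t_1}/n)\one\|\leq\|\gamma\|$. Hence
\[
\|\err(P)\|\leq(1+2\theta)\|\gamma\|\leq\frac{2(1+2\theta)}{1-3\theta}\|\err(Q)\|\leq(2+13\theta)\|\err(Q)\| .\qedhere
\]
\end{proof}

\begin{remark}
The vector $\gamma$ is computed by the algorithm. Thus \eqref{eq:lower} is an explicit lower bound for the original problem with $s$ vertices, against which any heuristic solution can be compared.
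\end{remark}

\begin{corollary}\label{cor:barvinok}
Given a rational matrix with $n$ rows and Barvinok rank at most $s$, one can compute in polynomial time an exact max-plus factorization of inner dimension at most $(2s)^{O(s^2)}\ell^{3s-3}$.
\end{corollary}
\begin{proof}
Take $\eta=1$, scale the matrix to be integral, and choose $0<\tau<1/n$. By Lemma \ref{lem:cert} there is no obstruction. Apply Theorem \ref{thm:decomp} once, and then Lemma \ref{lem:coh}.
\end{proof}

Deciding whether a metric embeds isometrically in $\ell_\infty^3$ is NP-complete \cite{Edm}. With more coordinates, an embedding can be found efficiently.

\begin{corollary}\label{cor:metric}
Fix $k\geq1$ and $0<\eta\leq1$. Suppose that a rational metric $X$ on $n$ points differs entrywise by at most $\eps\geq0$ from the distance matrix of $n$ points in $\ell_\infty^k$. From $X$ alone, one can compute in polynomial time a map $f$ into $\ell_\infty^{K}$, with $K=O_{k,\eta}(\ell^{6k-2})$, such that
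\[
X_{ij}-(4+\eta)\eps\leq\|f(i)-f(j)\|_\infty\leq X_{ij}.
\]
\end{corollary}
\begin{proof}
A distance matrix in $\ell_\infty^k$ has Barvinok rank at most $2k$. So some polytope with $2k$ vertices is within distance $2\eps$ of all rows of $X$. Theorem \ref{thm:poly}, for the maximum norm, gives $P$ within distance $(4+\eta)\eps$ of all rows. For each vertex $v$ of $P$, take the coordinate $f_v(i)=\min_j(X_{ij}-v_j)$. It is $1$-Lipschitz, and $f_v(j)\leq-v_j$. By \eqref{eq:proj}, each pair $i,j$ has a vertex with $f_v(i)+v_j\geq X_{ij}-(4+\eta)\eps$.
\end{proof}

\section{Approximating the best-fit Stiefel tropical linear space}\label{sec:stiefel}

Our second main result concerns the other form of tropical PCA. We have not tried to optimize its constants.

\begin{theorem}\label{thm:stiefel}
Fix $s\geq1$. Given $n$ rational points in $\RR^e/\RR\one$ with $e\geq s$, one can compute in polynomial time a Stiefel tropical linear space $L$ of rank $O_s\bigl((\log_2 2n)^{18s^2}\bigr)$ such that
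\[
\|\err(L)\|\leq300\,\|\err(T)\|
\]
for every Stiefel tropical linear space $T$ of rank $s$ and every symmetric norm.
\end{theorem}

The new difficulty is that dents can create packings.

\begin{example}
The negatives of the $e$ unit vectors lie on the Stiefel tropical line of the $2\times e$ zero matrix. For $e\geq N$ and $\tau\leq1$, any $N$ of them form a packing. Their Barvinok rank is also unbounded as $e$ grows \cite[Proposition 2.2]{DSS}.
\end{example}

We will see that every large packing caused by dents contains an approximate copy of this example. We remove these copies by raising entries of $X$. Put
\[
H_0=(2s+1)(s+2^s),\qquad H=8sH_0 .
\]

\begin{definition}
A \emph{star of scale $r$} consists of $H$ positions $(i_a,j_a)$, in distinct rows and columns, and numbers $u_a,u'_a$ such that
\[
|X_{i_aj_b}-u_a-u'_b|\leq r\quad(a\neq b),\qquad X_{i_aj_a}<u_a+u'_a-5r .
\]
\end{definition}

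\begin{algorithm}[Repairing a set $S$ of rows at precision $\eps>0$]\label{alg:repair}
Start with $\widehat X=X$ on the rows in $S$, with all positions unused. For $r=\eps,2\eps,4\eps,\dots$, in this order, repeat the following for as long as possible.
\begin{enumerate}
\item Find a star of scale $r$ in the original matrix $X$, with rows in $S$, whose positions are unused and whose rows each contain fewer than $s$ used positions.
\item Mark its $H$ positions as used, and set $\widehat X_{i_aj_a}=u_a+u'_a-5r$.
\end{enumerate}
\end{algorithm}

In a star we have $X_{i_1j_1}+X_{i_3j_2}-X_{i_1j_2}-X_{i_3j_1}<-2r$. So we may stop once $r\geq2\max|X_{ij}|$. Since $H$ is constant, stars can be found by enumeration and linear programming, and the repair takes polynomial time. It raises at most $s$ entries of each row.

For the analysis, fix a Stiefel tropical linear space $T$ of rank $s$, with $Y$, $B_i$ and $\eps_i$ as in Lemma \ref{lem:model}. Call a row $i\in S$ an \emph{inlier} if $\eps_i\leq\eps$. Call an inlier \emph{good} if
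\begin{equation}\label{eq:good}
|Y_{i_aj_a}-u_a-u'_a|\leq5r
\end{equation}
whenever it is the row $i_a$ of a star chosen at scale $r$. At a position used at scale $r$ in a good row,
\begin{equation}\label{eq:repaired}
X_{ij}<\widehat X_{ij}\leq Y_{ij}\leq\widehat X_{ij}+10r .
\end{equation}
Such a position is therefore a dent. It follows that the good rows of $\widehat X$ satisfy \eqref{eq:model}, with the same $Y$ and $B_i$ and with $\eps$ in place of $\eps_i$.

We will twice use the following \emph{pruning} step. Given positions $(i_a,j_a)$ in distinct rows and columns, we can keep at least a fraction $1/(2s+1)$ of them so that no $(i_a,j_b)$ with $a\neq b$ is a dent. Indeed, the dents define a digraph on the indices with outdegree at most $s$, and its underlying graph is $(2s+1)$-colorable.

\begin{lemma}\label{lem:fewbad}
At most $|S|/8$ inliers are not good.
\end{lemma}
\begin{proof}
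At most $s|S|/H$ stars are chosen. It suffices to show that in each of them at most $H_0$ inliers violate \eqref{eq:good}. Prune the violating inliers, and write $y_{ab}=Y_{i_aj_b}-u_a-u'_b$ for the indices that remain. Since $r\geq\eps$, we have $-2r\leq y_{ab}\leq r$ for $a\neq b$.

By Lemma \ref{lem:ineq}(a), the diagonal positions with $y_{aa}>5r$ have distinct labels. So there are at most $s$ of them.

Now consider only the indices with $y_{aa}<-5r$, and let $k(a,b)$ be the label of $(i_a,j_b)$. If $k(a,b)=k(b,c)$ with $a\neq b$ and $b\neq c$, then Lemma \ref{lem:ineq}(a) gives the contradiction
\[
-4r\leq y_{ab}+y_{bc}\leq y_{ac}+y_{bb}<r-5r .
\]
So the sets $K_a=\{k(a,c):c\neq a\}$ are distinct, because $k(a,b)\in K_a\setminus K_b$. Hence there are at most $2^s$ such indices.
\end{proof}

\begin{lemma}\label{lem:half}
Put $q=6s^2$ and $\tau=48\eps$. There is an $N$, depending only on $s$, such that at most half of the rows of any obstruction for $\widehat X$ are good.
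\end{lemma}
\begin{proof}
In a clique, prune the positions in good rows. Their conflicts exceed $2\eps$, so their labels are distinct by Lemma \ref{lem:ineq}(a). Hence at most $s(2s+1)\leq q/2$ rows are good.

Suppose that a short loop has $t'\geq2$ good rows. Skipping the other rows does not increase the sum of the $h_J$. Since $r\geq\eps$, Lemma \ref{lem:ineq}(b) gives
\[
tr>\frac{t'(12s^2r-\eps)}{s(s+1)}\geq2t'r .
\]
If $t'\leq1$, then $t'\leq t/2$ as well.

Finally, suppose that a packing has at least $N/2$ good rows. Let $r$ be the largest of $\eps,2\eps,4\eps,\dots$ with $24r\leq\rho$. Then $r\geq2\eps$, and $R/r$ is bounded in terms of $s$. Define $\xi,\zeta,w^0$ on the good rows as in Lemma \ref{lem:cert}, with $\min_i\xi_{ik}=0$. For each $k$, we have $\zeta_{kj}\geq0$ except possibly at the dents of a row attaining this minimum. Thus the second equality in \eqref{eq:trunc} holds outside a set $Z_0$ of at most $s^2$ columns.

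Apply the sunflower lemma \cite{ER} to the sets $B_i$, counting copies of one set as a sunflower. Let $Z$ be the union of $Z_0$ and the kernel, so that $|Z|\leq s^2+s$. Then apply the pigeonhole principle to the numbers $\min\{\xi_{ik},R\}$ for $k\in[s]$ and $w_i(j)$ for $j\in J\cap Z$, all of which lie in $[0,R]$. If $N$ is large enough in terms of $s$, we obtain $H+1$ good rows such that
\begin{enumerate}[(i)]
\item the sets $B_i\setminus Z$ are pairwise disjoint;
\item $|w_i(j)-w_{i'}(j)|\leq r/2$ for $j\in J\cap Z$;
\item $|w^0_i(j)-w^0_{i'}(j)|\leq r/2$ for $j\in J\setminus Z$.
\end{enumerate}

By \eqref{eq:model}, we have $w_i(j)\geq w_i^0(j)-\eps$ everywhere, and $w_i(j)\leq w^0_i(j)$ away from dents. Call $(i,j)$ \emph{deep} if $j\in J\setminus Z$ and $w_i(j)>w^0_i(j)+10r$. If two of our rows had no deep position, their vectors $w_i$ would differ by at most $11r$ in each coordinate. Their tropical distance would be at most $22r<\rho$. Hence $H$ of the rows have deep positions $(i_a,j_a)$. These are dents. By (i), their columns are distinct, and $(i_a,j_b)$ is not a dent for $a\neq b$.

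Put $u_a=\alpha_{i_a}$ and $u'_b=Y_{i_bj_b}-\alpha_{i_b}$. Since $w^0_{i_b}(j_b)<R-10r$, property (iii) shows that no $w^0_{i_a}(j_b)$ is truncated, and then that $|Y_{i_aj_b}-u_a-u'_b|\leq r/2$. For $a\neq b$, the entries $X_{i_aj_b}$ and $Y_{i_aj_b}$ differ by at most $\eps\leq r/2$. On the diagonal, deepness gives
\[
X_{i_aj_a}\leq\widehat X_{i_aj_a}<Y_{i_aj_a}-10r=u_a+u'_a-10r .
\]
So these positions form a star of scale $r$ in $X$. By \eqref{eq:repaired}, none of them was used at a scale up to $r$. When Algorithm \ref{alg:repair} finished scale $r$, each of their rows thus had an unused dent, and hence fewer than $s$ used positions. The star was still available, a contradiction.
\end{proof}

Say that a polytope \emph{fits} row $i$ within $\tau$ if a point within distance $\tau$ of $x_i$ is obtained by lowering at most $s$ coordinates of a point of the polytope.

\begin{lemma}\label{lem:threshold}
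Given a rational $\eps>0$, one can compute in polynomial time a set of rejected rows, and a polytope with $O_s(\ell^{18s^2-2})$ vertices that fits all other rows within $48\eps$. For every Stiefel tropical linear space $T$ of rank $s$, at most $3K$ rows are rejected, where $K=\#\{i:\dtr(x_i,T)>\eps\}$.
\end{lemma}
\begin{proof}
Let $S_0=[n]$. Given $S_t$, apply Algorithm \ref{alg:repair} to these rows of $X$. Apply Theorem \ref{thm:decomp} to $\widehat X$ with the parameters of Lemma \ref{lem:half}, deleting obstructions until it succeeds. Let $S_{t+1}$ be the set of deleted rows.

For each surviving row, the resulting polytope contains a point $y$ with $0\leq\widehat X_{ij}-y_j\leq\tau$ for all $j$. Then $\min(y,x_i)$ is within distance $\tau$ of $x_i$, and it differs from $y$ only at used positions. So the row is fitted.

Lemmas \ref{lem:fewbad} and \ref{lem:half} give $|S_{t+1}|\leq2K+|S_t|/4$. For $t=\lceil\log_4(3n)\rceil$ we obtain $|S_t|\leq(8K+1)/3$, and so $|S_t|\leq3K$. Reject $S_t$, and take the tropical convex hull of the $t$ polytopes found.
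\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stiefel}]
Scale $X$ to be integral. Start with $\eps$ equal to the larger of $1$ and the diameter of the data. For this value use the polytope $\{x_1\}$ and reject no row. Then halve $\eps$ repeatedly, applying Lemma \ref{lem:threshold} each time.

Suppose that we reach $48\eps<1/n$ without any rejection. Since $\widehat X\geq X$, the vectors $u,v$ of each coherent set in the last run satisfy \eqref{eq:coh} for the corresponding rows of $X$, except for the upper bounds at used positions. By Lemma \ref{lem:coh}, we can solve these subsystems with tolerance zero. The new vectors $v$ span a polytope that fits every row exactly, and Lemma \ref{lem:lower} gives $L$ with zero error.

Otherwise, let $\eps^*$ be the first value at which a row is rejected. Then $\err(T)$ has an entry greater than $\eps^*$ for every $T$. Keep the polytopes for the values $2\eps^*,\eps^*,\eps^*/2,\dots$, down to the first value $\eps_{\min}\leq\eps^*/(4n)$. There are $O(\ell)$ of them. Apply Lemma \ref{lem:lower} to their tropical convex hull to obtain $L$, which has the stated rank.

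Let $a_1\geq\dots\geq a_n$ and $b_1\geq\dots\geq b_n$ be the entries of $\err(L)$ and $\err(T)$. We claim that
\[
a_{3k+1}\leq96\,b_{k+1}+48\,\eps_{\min}\qquad(0\leq 3k<n).
\]
If $b_{k+1}\geq\eps^*$, this holds because no row is rejected at $2\eps^*$. Otherwise take the smallest kept value $\eps\geq b_{k+1}$. It is at most $\max(2b_{k+1},\eps_{\min})$, and at most $3k$ rows are rejected for it. This proves the claim.

The vector $(b_1,b_1,b_1,b_2,b_2,b_2,\dots)\in\RR^n$ is a sum of three vectors of norm at most $\|\err(T)\|$. Also $\|(\eps^*/n)\one\|\leq\|\err(T)\|$. Hence $\|\err(L)\|\leq(288+12)\|\err(T)\|$.
\end{proof}

\section{Equidistant trees and the factor two}\label{sec:trees}

An equidistant tree is represented by its vector of leaf-to-leaf distances, which is an ultrametric. The vertices that we compute need not be ultrametrics, but the fitted points can be turned into trees at no loss. Indeed, let $x$ be an ultrametric and let $x-\tau\one\leq y\leq x$. The largest vector below $y$ that satisfies the ultrametric inequalities, its subdominant ultrametric \cite{Ard}, also lies between $x-\tau\one$ and $x$.

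Samples of trees already show why the factor $2$ appears in Theorem \ref{thm:poly}.

\begin{proposition}\label{prop:hard}
From a graph $G$ on $n\geq2$ vertices one can construct in polynomial time $n$ equidistant trees on $2n$ leaves with the following properties.
\begin{enumerate}[(a)]
\item If $G$ is $3$-colorable, then some tropical triangle with ultrametric vertices has total error at most $n$.
\item From any tropical polytope with $k$ vertices and total error at most $(2-\eta)n$, one can find in polynomial time an independent set of $G$ with at least $\eta n/(2k)$ vertices.
\end{enumerate}
\end{proposition}
\begin{proof}
Group the leaves into $n$ pairs, and put leaves from different pairs at distance $4$. Index the remaining coordinates by the pairs $j\in[n]$. In tree $i$, give coordinate $j$ the value $3$ if $j=i$, the value $1$ if $ij$ is an edge, and the value $2$ otherwise.

For (a), let $v_C$ be the tree whose coordinate $j$ is $2$ for $j$ in the color class $C$, and $1$ otherwise. If $i\in C$, all entries of $x_i-v_C$ are $0$ or $1$.

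For (b), at least $\eta n/2$ rows have error less than $2$. By \eqref{eq:proj}, each such row $i$ has a vertex $v$ and a number $\lambda_i$ with $\lambda_i\one+v\leq x_i$ and $\lambda_i+v_i>1$. If adjacent $i,j$ had the same vertex, then
\[
2<(\lambda_i+v_i)+(\lambda_j+v_j)=(\lambda_i+v_j)+(\lambda_j+v_i)\leq2 .
\]
So the rows that share a vertex form an independent set.
\end{proof}

Suppose that a polynomial-time algorithm achieved a fixed factor $2-\eta$ against triangles with polylogarithmically many vertices. By repeatedly removing the independent sets in (b), it would color every $3$-colorable graph with polylogarithmically many colors. For comparison, the recent algorithm of \cite{DKYY} uses $O(n^{0.1537})$ colors.

This is a reduction, and we do not claim NP-hardness for polylogarithmically many vertices. For a constant number more can be said. The preprint \cite{OAI} states that, for each fixed $0<\delta<1/3$, it is NP-hard to distinguish $3$-colorable graphs from graphs whose independent sets all have fewer than $\delta n$ vertices. Granting that result, the factor $2-\eta$ is NP-hard to achieve with any constant number of vertices.

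\section{Discussion}\label{sec:discussion}

Several earlier guarantees for tropical regression concern hyperplanes. Yoshida, Zhang and Zhang \cite{YZZ} identified the least total error for $e$ points with a tropical volume. Akian, Gaubert, Qi and Saadi \cite{AGQS} solved the maximum-error problem for any number of points through mean payoff games, and they listed Stiefel spaces and polytopes among the open cases. For polytopes and tropical matrix factorization there are sampling and descent methods \cite{Hook,KM,PYZ,Y}, which come with no approximation factor. In ordinary linear algebra it is common to allow extra rank in return for a guarantee, often by selecting columns of the data \cite{CGK}. Example \ref{ex:data} shows that selecting data points as vertices fails tropically.

The proofs adapt several known ideas. Coherent sets are an approximate form of the admissible sets of \cite{Shi2}, and Lemma \ref{lem:coh} is a finite version of cyclic monotonicity \cite{Roc}. Lemmas \ref{lem:drop} and \ref{lem:scale} were suggested by well-separated pair decompositions \cite{CK} and by the coloring of nets in Assouad's embedding theorem \cite{Ass}. Lemma \ref{lem:leaders} uses heavy paths \cite{ST}, and Corollary \ref{cor:metric} is analogous to the embedding of tree metrics in $\ell_\infty^{O(\log n)}$ \cite{LLR}. Deleting large packings to discard outliers follows \cite{GK}. Proposition \ref{prop:hard} is in the spirit of the reductions from coloring to matrix completion in \cite{HMRW}. The main new steps are the reduction of rank by witnesses, the gluing of the resulting fits with no increase in error, and the repair of dents.

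The authors of \cite{YZZ} also asked whether tropical principal components can be nested. We do not settle this for exact optima. Our approximate ones can be nested: the tropical convex hulls of the outputs of Theorem \ref{thm:poly} for $1,\dots,s$ form an increasing sequence with the same guarantees and the same form of bound on the number of vertices.

Our results are asymptotic. The constants are large, and for samples of the size studied in \cite{YZZ} the bounds on the number of components exceed $\min(n,e)$. It would be useful to test the decomposition on such data. Two theoretical questions also remain. Can a constant factor be achieved in polynomial time with a number of vertices depending only on $s$? And when the data and the competing vertices are ultrametrics, as in \cite{PYZ}, can the computed vertices be ultrametrics too?

\begin{thebibliography}{99}
\small

\bibitem{AGQS} M.~Akian, S.~Gaubert, Y.~Qi and O.~Saadi, Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria, arXiv:2106.01930.

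\bibitem{Ard} F.~Ardila, Subdominant matroid ultrametrics, \emph{Ann. Comb.} 8 (2004).

\bibitem{Ass} P.~Assouad, Plongements lipschitziens dans $\RR^n$, \emph{Bull. Soc. Math. France} 111 (1983).

\bibitem{CK} P.~Callahan and S.~R.~Kosaraju, A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields, \emph{J. ACM} 42 (1995).

\bibitem{CGK} F.~Chierichetti, S.~Gollapudi, R.~Kumar, S.~Lattanzi, R.~Panigrahy and D.~Woodruff, Algorithms for $\ell_p$ low-rank approximation, \emph{Proc. ICML} (2017).

\bibitem{DKYY} K.~Deguchi, K.~Kawarabayashi, H.~Yoneda and M.~Yoneda, An $O(n^{0.1537})$-coloring algorithm for 3-colorable graphs, arXiv:2610.35859.

\bibitem{DGJ} J.~Depersin, S.~Gaubert and M.~Joswig, A tropical isoperimetric inequality, \emph{S\'em. Lothar. Combin.} 78B (2017).

\bibitem{DSS} M.~Develin, F.~Santos and B.~Sturmfels, On the rank of a tropical matrix, arXiv:math/0312114.

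\bibitem{Edm} J.~Edmonds, Embedding into $\ell_\infty^2$ is easy, embedding into $\ell_\infty^3$ is NP-complete, \emph{Discrete Comput. Geom.} 39 (2008).

\bibitem{ER} P.~Erd\H{o}s and R.~Rado, Intersection theorems for systems of sets, \emph{J. London Math. Soc.} 35 (1960).

\bibitem{FR} A.~Fink and F.~Rinc\'on, Stiefel tropical linear spaces, \emph{J. Combin. Theory Ser. A} 135 (2015); arXiv:1305.6329.

\bibitem{GK} L.-A.~Gottlieb and R.~Krauthgamer, Proximity algorithms for nearly doubling spaces, \emph{SIAM J. Discrete Math.} 27 (2013).

\bibitem{HMRW} M.~Hardt, R.~Meka, P.~Raghavendra and B.~Weitz, Computational limits for matrix completion, arXiv:1402.2331.

\bibitem{Hook} J.~Hook, Min-plus algebraic low rank matrix approximation: a new method for revealing structure in networks, arXiv:1708.06552.

\bibitem{KM} S.~Karaev and P.~Miettinen, Algorithms for approximate subtropical matrix factorization, arXiv:1707.08872.

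\bibitem{LLR} N.~Linial, E.~London and Y.~Rabinovich, The geometry of graphs and some of its algorithmic applications, \emph{Combinatorica} 15 (1995).

\bibitem{MS} D.~Maclagan and B.~Sturmfels, \emph{Introduction to Tropical Geometry}, Amer. Math. Soc., 2015.

\bibitem{OAI} OpenAI, Hardness of finding large independent sets in three-colorable graphs, preprint (2026), \url{https://github.com/openai/math}.

\bibitem{PYZ} R.~Page, R.~Yoshida and L.~Zhang, Tropical principal component analysis on the space of ultrametrics, arXiv:1911.10675.

\bibitem{Roc} R.~T.~Rockafellar, Characterization of the subdifferentials of convex functions, \emph{Pacific J. Math.} 17 (1966).

\bibitem{Shi} Y.~Shitov, The complexity of tropical matrix factorization, \emph{Adv. Math.} 254 (2014); arXiv:1205.7079.

\bibitem{Shi2} Y.~Shitov, On tropical and nonnegative factorization ranks of band matrices, arXiv:1710.02072.

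\bibitem{ST} D.~Sleator and R.~Tarjan, A data structure for dynamic trees, \emph{J. Comput. System Sci.} 26 (1983).

\bibitem{Y} R.~Yoshida, Projected gradient descent method for tropical principal component analysis over tree space, arXiv:2504.11201.

\bibitem{YZZ} R.~Yoshida, L.~Zhang and X.~Zhang, Tropical principal component analysis and its application to phylogenetics, \emph{Bull. Math. Biol.} 81 (2019); arXiv:1710.02682.

\end{thebibliography}

\end{document}
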